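# Sharp bias and complexity analysis of the forward-backward Langevin algorithm for general convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward, or proximal gradient, Langevin algorithm is a standard sampler for densities proportional to $e^{-f-g}$, with $f$ smooth and $g$ convex. Its known bias bounds have order $h^{1/2}$ in the step size $h$ when $g$ is sufficiently regular, and order $h^{1/4}$ for general hard constraints. In this paper, we determine the true order for arbitrary convex $g$ and strongly convex $f$. It is $h^{1/4}$. We prove the upper bound with no regularity assumption on $g$. We then construct one strongly log-concave target in the plane whose bias, in Wasserstein and total variation distance, is at least $h^{1/4}$ up to logarithms at every step size $h\le1$. Consequently, for well-conditioned targets in dimension $d\ge2$, the worst-case number of constant-step iterations needed for Wasserstein accuracy $\varepsilon$ is $d^2\varepsilon^{-4}$ up to logarithms. The lower bound comes from a steady current that the discretization drives along a steep convex wall.

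## 1. Introduction

In this paper, we determine how accurately the forward-backward Langevin algorithm samples from $e^{-f-g}$ when $g$ is a general convex function. By "general" we mean that $g$ may take the value $+\infty$ and obeys no Lipschitz or growth condition. The algorithm alternates a noisy gradient step on $f$ with a proximal step on $g$. With a constant step size $h$ it converges to a biased law, and the size of this bias decides how many iterations are needed.

Proximal Langevin methods are widely used for Bayesian learning and imaging with nonsmooth priors [1, 2], and they can be read as splitting schemes in Wasserstein space [3, 4]. For Lipschitz $g$, Durmus, Majewski and Miasojedow [5] obtained a Wasserstein error of order $h^{1/2}$. Salim and Richtárik [6] extended this order, and the resulting $\varepsilon^{-2}$ complexity, to some extended-valued $g$. They require Sobolev regularity of the density and a square-integrable subgradient. Recently, Xin and Zhang [7] proved near-linear accuracy bounds for the related Moreau–Yosida algorithm, again for Lipschitz $g$.

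Without such regularity, however, the available bounds are weaker. When $g$ is an indicator function, the method is the projected Langevin algorithm of [8]. For it, Lamperski [9] and Lehec [10] proved Wasserstein errors of order $h^{1/4}$ up to logarithms; the bound in [10] amounts to $d^3\varepsilon^{-4}$ iterations for $W_2$-accuracy $\varepsilon$. The exponent $1/4$ also appears for backward Euler schemes with multivalued drift [11]. Zheng and Lamperski [12] attributed it to a loose estimate and raised it to $1/2$ for polyhedra, which is the order produced by a flat wall [13]. One may therefore expect $1/2$ to be the true exponent for every convex $g$. To our knowledge, this has been neither proved nor refuted. We settle the question with three results.

- For every convex $g$, the $W_2$-bias is $O(d^{1/2}h^{1/4})$ for small $h$, with explicit constants (Theorem 3.2).
- This order is attained in both $d$ and $h$. Up to logarithms, it is attained by a single target that does not depend on $h$ (Theorem 4.6 and Corollary 4.7).
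- The worst-case complexity with an optimally tuned constant step size is $d^2\varepsilon^{-4}$ up to logarithms (Corollaries 3.3 and 4.7).

The upper bound adapts the variational method of [5, 6]. The normalizing constant that it involves was estimated for indicator functions in [14]. The lower bound is our main contribution. Its intuition comes from nonequilibrium physics, where driven media exert non-conservative mean forces [15] and asymmetric walls generate currents of active particles [16]. We show that time discretization has the same effect, and that it survives convexity. The proof also uses the perturbation formula for invariant measures [17], a standard argument on subinvariant measures [18, Ch. 10], and the idea of two-scale limits [19].

Section 2 formulates the problem. Section 3 proves the upper bounds, and Section 4 proves the matching lower bounds. Section 5 concludes, and the Appendix states the published results that we invoke.

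## 2. The forward-backward Langevin algorithm and its bias

### 2.1 The algorithm and the assumptions

Let $V=f+g$ on $\mathbb R^d$, $Z=\int e^{-V}$ and $\mu^*=Z^{-1}e^{-V}dy$. We assume that

(A1) $f$ is $m$-strongly convex with $m>0$, and $\nabla f$ is $L$-Lipschitz;

(A2) $g$ is proper, lower semicontinuous and convex, and $\operatorname{dom}g$ has nonempty interior;

(A3) $V\le \min V+d$ on some closed ball of radius $R>0$.

Assumption (A3) only names a constant. Such a ball is obtained by shrinking any closed ball in the interior of $\operatorname{dom}g$ towards the minimizer of $V$.

For $0<h\le1/L$ and independent standard Gaussian vectors $\xi_k$, the algorithm reads
$$
S_{k+1}=Y_k-h\nabla f(Y_k)+\sqrt{2h}\,\xi_{k+1},\qquad Y_{k+1}=\operatorname{prox}_{hg}(S_{k+1}).\tag{2.1}
$$
The second equation means $S_{k+1}-Y_{k+1}\in h\,\partial g(Y_{k+1})$.

### 2.2 The quantities to be analyzed and further notations

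Let $\mu^k$ be the law of $Y_k$, and let $W_1\le W_2$ be the Wasserstein distances. With common noise, one step of (2.1) contracts distances by the factor $1-mh$. Hence there is a unique invariant law $\mu_h$ with finite second moment, and $\mu^k\to\mu_h$ in $W_2$ whenever $\mu^0$ has a finite second moment. The *bias* is the distance from $\mu_h$ to $\mu^*$.

Starting from $Y_0=\arg\min V$, we define the *complexity*
$$
\tau(\varepsilon)=\min\{k:\ \text{for some }h\in(0,1/L],\ \ W_2(\mu^j,\mu^*)\le\varepsilon\ \text{ for all }j\ge k\}.
$$

We write $B(y,r)$ and $\overline B(y,r)$ for open and closed balls, and $\lambda(A)=\int A\,d\lambda$. A kernel $K$ acts on measures as $\lambda K$ and on functions as $KA$. Signed measures carry the total variation norm. Constants $c,C>0$ may change from line to line.

## 3. Upper bounds on the bias and the complexity

We start from an estimate for the Moreau envelope $g^h(s)=\min_y\{g(y)+|s-y|^2/(2h)\}$.

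**Lemma 3.1.** Suppose (A1)–(A3) hold, the ball in (A3) is centered at $0$, $f(0)=0$, $\nabla f(0)=0$ and $\min V=0$. Then $Z_h=\int e^{-f-g^h}$ satisfies
$$
\log\frac{Z_h}{Z}\le\frac{\sqrt{2\pi}\,d\sqrt h}{R}+\frac{2d^2h}{R^2}.
$$

*Proof.* Write $y(s)=\operatorname{prox}_{hg}(s)$, let $b>0$, and suppose $|s-y(s)|\le bR$. The point $z=(s-y(s))/b$ lies in $\overline B(0,R)$, so $g(z)\le V(z)\le d$. Convexity gives
$$
(1+b)\,g\Big(\frac s{1+b}\Big)\le g(y(s))+bd,\qquad (1+b)\,f\Big(\frac s{1+b}\Big)\le f(s).
$$
Since $V\ge0$, we get $V(s/(1+b))\le f(s)+g(y(s))+bd$. Therefore
$$
\int_{|s-y(s)|\le bR}e^{-f(s)-g(y(s))}\,ds\le e^{bd}(1+b)^dZ\le e^{2bd}Z .
$$
If $\zeta$ is standard Gaussian in $\mathbb R^2$, then $e^{-|s-y(s)|^2/(2h)}=\mathbb P(\sqrt h|\zeta|\ge|s-y(s)|)$. Fubini's theorem yields $Z_h/Z\le\mathbb E\exp(2d\sqrt h|\zeta|/R)$. We conclude by Theorem A.3 and $\mathbb E|\zeta|=\sqrt{\pi/2}$. ∎

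**Theorem 3.2.** (Bias for general convex potentials) Suppose (A1)–(A3) hold, $0<h\le1/L$, and $\mu^0$ has a finite second moment. Then
$$
W_2^2(\mu^k,\mu^*)\le(1-mh)^kW_2^2(\mu^0,\mu^*)+\frac2m\Big(\frac{\sqrt{2\pi}\,d\sqrt h}{R}+\frac{2d^2h}{R^2}+Ldh\Big).
$$
In particular, the last term bounds $W_2^2(\mu_h,\mu^*)$.

*Proof.* Moving an affine function from $f$ to $g$, or adding a constant to $g$, changes neither (2.1) nor $\mu^*$. After a translation, we may thus assume the normalization of Lemma 3.1.

Let $X=Y_k-h\nabla f(Y_k)$, and let $\nu$ be the law of $S_{k+1}$. For every $x$,
$$
\begin{aligned}
|X-x|^2&\le(1-mh)|Y_k-x|^2+2h\,[f(x)-f(X)],\\
|Y_{k+1}-x|^2&\le|S_{k+1}-x|^2+2h\,[g(x)-g^h(S_{k+1})].
\end{aligned}
$$
The first line follows from strong convexity and $f(X)\le f(Y_k)-\frac h2|\nabla f(Y_k)|^2$. The second follows from the $h^{-1}$-strong convexity of the proximal objective.

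We integrate each line against an optimal coupling for its right-hand side, with $x\sim\mu^*$. We link the two by Theorem A.1 and use $\nu(f)\le\mathbb Ef(X)+Ldh$. This gives
$$
W_2^2(\mu^{k+1},\mu^*)\le(1-mh)W_2^2(\mu^k,\mu^*)+2h\big[\mu^*(V)+\operatorname{Ent}(\mu^*)-\nu(f+g^h)-\operatorname{Ent}(\nu)+Ldh\big].
$$
Here $\mu^*(V)+\operatorname{Ent}(\mu^*)=-\log Z$. Nonnegativity of relative entropy gives $\nu(f+g^h)+\operatorname{Ent}(\nu)\ge-\log Z_h$. It remains to apply Lemma 3.1 and iterate. ∎

**Corollary 3.3.** (Complexity) Suppose (A1)–(A3) hold and $m\varepsilon^2\le1$. Then, with an absolute constant $C$,
$$
\tau(\varepsilon)\le C\Big(\frac{d^2}{m^3R^2\varepsilon^4}+\frac{Ld}{m^2\varepsilon^2}\Big)\log\frac{4d}{m\varepsilon^2}.
$$

*Proof.* Assume that $V$ attains its minimum $0$ at the origin. For $0<b<1$, convexity and Jensen's inequality give
$$
b^{-d}Z=\int e^{-V(by)}dy\ge\int e^{-bV}\ge Ze^{(1-b)\mu^*(V)}.
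$$
Letting $b\to1$ shows $\mu^*(V)\le d$, so $W_2^2(\mu^0,\mu^*)\le2d/m$. Now apply Theorem 3.2 with $h=c\min\{m^2R^2\varepsilon^4/d^2,\ m\varepsilon^2/(Ld)\}$. ∎

## 4. Matching lower bounds on the bias and the complexity

We will surround the unit disk with a wall of thickness about $h^{1/2}$, whose profile runs periodically through a closed loop of shapes. Convexity allows the period to be as short as $h^{1/4}$. The wall then carries mass $h^{1/2}$ and exerts tangential forces of size $h^{-1/4}$. These forces cancel under $\mu^*$. We show that they do not cancel under $\mu_h$, which leaves an error of order $h^{1/4}$.

### 4.1 A one-dimensional boundary chain and its mean force

Let $\gamma(t)=(4\pi)^{-1/2}e^{-t^2/4}$. Consider the random walk with step density $\gamma$ started at $x\in\mathbb R$. Let $H(x,\cdot)$ be the law of its position at the first time $n\ge1$ at which it lies in $(0,\infty)$. This time is almost surely finite. Put
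$$
p(x)=\int t\,H(x,dt)-x .
$$
We denote by $\mathcal A$ the space of finite signed measures on $(0,\infty)$ with a real-analytic density.

**Lemma 4.1.** (Properties of the entrance kernel)

1. The map $x\mapsto H(x,\cdot)$ is $C^\infty$ in total variation, with bounded derivatives. For every finite signed measure $\lambda$ on $\mathbb R$ and every $j\ge0$, we have $\int\partial_x^jH(x,\cdot)\,\lambda(dx)\in\mathcal A$.
2. The function $p$ is finite, smooth and positive.
3. There is $x_0>0$ with $\partial_x^2H(x_0,\cdot)\ne0$.

*Proof.* Conditioning on the first step gives
$$
H(x,\cdot)=\gamma(t-x)\mathbf 1_{t>0}\,dt+\int_{-\infty}^0\gamma(y-x)H(y,\cdot)\,dy.\tag{4.1}
$$
The right side is a bounded linear image of $\gamma(\cdot-x)\in L^1$. This proves the smoothness in (1).

For $\lambda\ge0$, the density of $\lambda H$ is $\gamma*\lambda+\gamma*\Lambda$. Here $\Lambda$ is the expected occupation measure of $(-\infty,0]$ at the times $n\ge1$ before entrance, and $\int_0^\infty\gamma*\Lambda\le\lambda(\mathbb R)$. For $y\le0$ and complex $t$ with $\operatorname{Re}t\ge b>0$,
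$$
|\gamma(t-y)|\le e^{(\operatorname{Im}t)^2/4}\,b^{-1}\int_0^b\gamma(t'-y)\,dt'.
$$
Hence $\gamma*\Lambda$ is holomorphic on the right half-plane, while $\gamma*\lambda$ is entire. By linearity, the case $j=0$ follows. For $j\ge1$, differentiate (4.1). The function $\gamma^{(j)}*\lambda$ is analytic and integrable, and the case $j=0$ handles the second term.

For $a,b\ge0$ we have $\gamma(a+b)\le\gamma(a)e^{-b^2/4}$. Conditioning on the last position before entrance, we get $H(y,(b,\infty))\le e^{-b^2/4}$ for $y\le0$. Thus $e(y)=\int tH(y,dt)$ lies in $(0,\sqrt\pi]$ for $y\le 0$. By (4.1), $p(x)=\int_{-\infty}^0\gamma(y-x)(e(y)-y)\,dy$, which proves (2).

Finally, $H(x,(0,1])$ is positive and tends to $0$ as $x\to\infty$. It is therefore not affine on $(0,\infty)$, which proves (3). ∎

Fix such an $x_0$, put $\ell=2x_0$, and define the basic profile
$$
\psi(t)=\tfrac12t_+^2+\tfrac12(t-x_0)_+^2\quad(t\le\ell),\qquad\psi(t)=+\infty\quad(t>\ell).
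$$
Its proximal map $T_0$ is given by
$$
T_0(s)=s\ \text{ on }(-\infty,0],\quad \frac s2\ \text{ on }[0,2x_0],\quad \frac{s+x_0}3\ \text{ on }[2x_0,5x_0],\quad \ell\ \text{ on }[5x_0,\infty).
$$
In particular, $T_0$ maps $I=(0,2x_0)\cup(2x_0,5x_0)$ diffeomorphically onto $J=(0,x_0)\cup(x_0,\ell)$.

Given $a_1,a_2\in C_c^\infty(J)$ and small $u\in\mathbb R^2$, the function $\psi_u=\psi+u_1a_1+u_2a_2$ is convex and nondecreasing. The map $T_u=\operatorname{prox}_{\psi_u}$ is the identity on $(-\infty,0]$ and sends $(0,\infty)$ into $[0,\ell]$.

The *boundary chain* on $(0,\infty)$ has the kernel $K_u(s,\cdot)=H(T_us,\cdot)$. Since $K_u(s,dt)\ge\gamma(\ell+1)\,dt$ on $(0,1)$, Theorem A.2 applies uniformly in $u$. Let $\omega_u$ be the invariant probability. Invariance gives
$$
\bar p(u):=\omega_u(p\circ T_u)=\int(s-T_us)\,\omega_u(ds)>0.\tag{4.2}
$$
The *mean force* $w=(w_1,w_2)$ is defined by
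$$
w_i(u)=\omega_u(a_i\circ T_u)/\bar p(u).
$$

For the exact Gibbs measure, the analog of $w_i$ is $\int a_ie^{-\psi_u}$, which is a gradient field in $u$. The next result shows that discretization destroys this property.

**Proposition 4.2.** (The mean force is not conservative) The map $w$ is continuous near $0$ and differentiable at $0$. One can choose $a_1,a_2$ so that $\partial_1w_2(0)\ne\partial_2w_1(0)$.

*Proof.* **Step 1:** We compute the derivative. Let $A_i=a_i\circ T_0$; these are arbitrary elements of $C_c^\infty(I)$. Outside the supports of $A_1,A_2$ we have $T_u=T_0$. On these supports, we apply the implicit function theorem to $x+\psi_u'(x)=s$. It shows that $T_u$ is Lipschitz in $u$ and that
$$
T_u=T_0-u_1A_1'-u_2A_2'+O(|u|^2),
$$
both uniformly in $s$.

The operator $\Gamma=\sum_{n\ge0}K_0^n$ is bounded on measures of mass zero, and
$$
\omega_u-\omega_0=\omega_u(K_u-K_0)\Gamma .
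$$
The same identity holds around any small $u$, so $\omega_u$ is Lipschitz in $u$. Substituting back gives $\omega_u=\omega_0+\sum_ju_j\dot\omega_{A_j}+O(|u|^2)$, where
$$
\dot\omega_F=-\Big(\int F'(s)\,\partial_xH(T_0s,\cdot)\,\omega_0(ds)\Big)\Gamma .
$$
For $A,F\in C_c^\infty(I)$, put $\bar A=\omega_0(A)/\bar p(0)$ and
$$
\mathcal B(A,F)=\dot\omega_F(A-\bar A\,p\circ T_0)+\bar A\,\omega_0(F'\cdot p'\circ T_0).
$$
The quotient rule yields
$$
\bar p(0)\,\partial_jw_i(0)=\mathcal B(A_i,A_j)-\omega_0\big(T_0'\cdot(a_i'a_j')\circ T_0\big).
$$
The last term is symmetric in $i,j$. It thus suffices to show that $\mathcal B$ is not symmetric.

**Step 2:** We compare the regularity of $\mathcal B$ in its two arguments. By Lemma 4.1(1), $K_0$ maps all finite signed measures into $\mathcal A$. Hence $\omega_0\in\mathcal A$, and by (4.1) its density $\omega_0(s)$ is positive. If $\beta\in\mathcal A$ has mass zero, then $\beta\Gamma=\beta+\beta\Gamma K_0\in\mathcal A$. Consequently $\dot\omega_F\in\mathcal A$, and
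$$
\mathcal B(A,F)=\int A\,\beta_F\,ds\quad\text{for a function }\beta_F\text{ analytic on }(0,\infty).\tag{4.3}
$$

On the other hand, $A-\bar A\,p\circ T_0$ has $\omega_0$-mean zero. So $U_A=\sum_{n\ge0}K_0^n(A-\bar A\,p\circ T_0)$ is bounded, and $q_A=HU_A-\bar Ap$ is smooth. From the definitions,
$$
\mathcal B(A,F)=-\int F'(s)\,q_A'(T_0s)\,\omega_0(s)\,ds=\int_IF\,\big[\omega_0'\cdot q_A'\circ T_0+\omega_0\,T_0'\cdot q_A''\circ T_0\big]\,ds.\tag{4.4}
$$
At $s=2x_0$, the bracket jumps by $-\frac16\,\omega_0(2x_0)\,q_A''(x_0)$.

**Step 3:** Suppose that $\mathcal B$ is symmetric. By (4.3), the bracket in (4.4) equals $\beta_A$ on $I$, so it has no jump. Hence $q_A''(x_0)=0$ for every $A\in C_c^\infty(I)$.

Let $\beta=\partial_x^2H(x_0,\cdot)\Gamma\in\mathcal A$. Then
$$
q_A''(x_0)=\beta(A-\bar A\,p\circ T_0)-\bar A\,p''(x_0)=(\beta-b\,\omega_0)(A),
$$
where the real number $b$ does not depend on $A$. The density of $\beta-b\,\omega_0$ thus vanishes on $I$, and by analyticity on all of $(0,\infty)$. Since $\beta$ has mass zero, $b=0$ and $\beta=0$. Then $\partial_x^2H(x_0,\cdot)=\beta-\beta K_0=0$, contrary to the choice of $x_0$. ∎

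### 4.2 Construction of a convex wall

Fix $a_1,a_2$ as in Proposition 4.2. Choose a smooth function $\vartheta$ that vanishes near $0$ and satisfies $\vartheta(\theta+2\pi)=\vartheta(\theta)+2\pi$. For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, set
$$
u(\theta)=\varepsilon_0(\cos\vartheta(\theta),\sin\vartheta(\theta)),\qquad\Psi(\theta,t)=\psi_{u(\theta)}(t).
$$
For all small $\varepsilon_0>0$,
$$
\kappa:=\frac1{2\pi}\int_{\mathbb T}w(u(\theta))\cdot u'(\theta)\,d\theta=\frac{\varepsilon_0^2}{2}(\partial_1w_2-\partial_2w_1)(0)+o(\varepsilon_0^2)\ne0.\tag{4.5}
$$

We identify $\mathbb R^2$ with $\mathbb C$ and take $\arg y\in(-\pi,\pi]$. For an even integer $N\ge2$, define
$$
g_N(y)=\Psi\big(N|\arg y|,\ N^2(|y|-1)\big),\qquad g_N(0)=0.
$$
The absolute value reverses the direction of the loop at the point $1$. The function $g_N$ vanishes on the unit disk. Its domain is $\overline B(0,1+\ell N^{-2})$, where $0\le g_N\le M:=\psi(\ell)$.

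**Lemma 4.3.** If $\varepsilon_0$ is small enough, then $g_N$ satisfies (A2) for every even $N\ge2$.

*Proof.* Since $u$ is constant near $2\pi\mathbb Z$ and $N$ is even, $g_N$ is $C^{1,1}$ on its closed domain. It suffices to show that its Hessian is positive semidefinite almost everywhere, and by symmetry we may assume $\arg y>0$.

Write the Hessian in the orthonormal polar frame and multiply it on both sides by $\operatorname{diag}(N^{-2},N^{-1})$. The result is
$$
\begin{pmatrix}\Psi_{tt}&\Psi_{t\theta}/|y|-\Psi_\theta/(N|y|)^2\\ \Psi_{t\theta}/|y|-\Psi_\theta/(N|y|)^2&\Psi_t/|y|+\Psi_{\theta\theta}/|y|^2\end{pmatrix}.
$$
Outside the supports of $a_1,a_2$, this equals $\operatorname{diag}(\psi'',\psi'/|y|)\succeq0$. On these supports, $\psi''\ge1$, $\psi'\ge c$ and $1\le|y|\le1+\ell$. There the matrix differs from the diagonal one by $O(\varepsilon_0)$, uniformly in $N$. ∎

From now on $\varepsilon_0$ is fixed so that (4.5) and Lemma 4.3 hold, and so that $\Psi_t\ge c>0$ on the supports of $a_1,a_2$.

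### 4.3 The bias produced by one wall

The following estimate uses only a short piece of the wall. This will allow us to combine walls of all thicknesses in one potential.

**Proposition 4.4.** There is $\eta\in(0,1/100)$ with the following property. Let $0<r\le\eta$, let $N\ge r^{-5}$ be even, and let $|N^2\sqrt h-1|\le\eta$. Let $f(y)=\frac12|y-\frac14|^2$, and let $g$ satisfy (A2) and

1. $g\ge g_N$ everywhere, and $g=g_N$ on $B(1,10r)$;
2. $g\le M$ on $\operatorname{dom}g$, and $g=0$ on $\overline B(\frac14,\frac34)$.

Then $W_1(\mu_h,\mu^*)\ge\eta\,r^3/N$.

*Proof.* Suppose that no such $\eta$ exists. Then there is a sequence of data satisfying (1) and (2), with
$$
r\to0,\qquad N\ge r^{-5},\qquad\sigma:=N^2\sqrt h\to1,\qquad W_1(\mu_h,\mu^*)=o(r^3/N).\tag{4.6}
$$
All limits are taken along this sequence. Constants do not depend on its index $n$, which we mostly suppress. By (1) and (2), $Z$ is bounded above and away from zero. So $\mu^*$ has a uniformly bounded density, and we may assume $e^{-f(1)}/Z\to\rho\in(0,\infty)$.

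We run (2.1) from $Y_0\sim\mu_h$ and put $D=S_1-Y_1$. We use the coordinates
$$
v(y)=\frac{\arg y}{r},\qquad\theta(y)=N|\arg y|\in\mathbb T,\qquad t(y)=\frac{|y|-1}{\sqrt h}.
$$
The objects $T_u,K_u,\omega_u,\bar p(u)$ at $u=u(\theta)$ are denoted by $T^\theta,K^\theta,\omega^\theta,\bar p^\theta$. The argument has six steps.

**Step 1:** We derive a weak form of stationarity. Since $D\in h\,\partial g(Y_1)$, $g\ge0$, and $g=0$ on $\overline B(\frac14,\frac34)$, we have $\langle D,Y_1-\frac14\rangle\ge\frac34|D|$. Hence
$$
\mathbb E|Y_1-\tfrac14|^2+\tfrac32\mathbb E|D|\le\mathbb E|S_1-\tfrac14|^2\le\mathbb E|Y_0-\tfrac14|^2+4h,
$$
and stationarity gives
$$
\mathbb E|D|\le3h.\tag{4.7}
$$

Comparing $Y_1$ with $Y_0$ in the proximal problem gives $|D|^2\le|S_1-Y_0|^2+2Mh$. Let $\mathcal G_k=\{|\xi_k|\le\log(1/h)\}$. The probability of its complement decays faster than every power of $h$. On $\mathcal G_1$,
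$$
|S_1-Y_0|+|D|\le\delta:=C\sqrt h\log(1/h),\qquad\text{and}\quad N\delta=o(r^2).
$$
In particular, on $\mathcal G_1$ the points $Y_0,S_1,Y_1$ lie in $\mathbb D=\overline B(0,1+1/N)$.

For a smooth function $G$ on $\mathbb D$, let $|G|_j$ be its $C^j(\mathbb D)$ norm and let $\mathcal LG=\Delta G-\nabla f\cdot\nabla G$. We claim that
$$
h^{-1}\,\mathbb E\big[dG(Y_1)[D];\mathcal G_1\big]=\mu_h(\mathcal LG)+O\big(h|G|_4+\delta|G|_2\big).\tag{4.8}
$$
Indeed, $\mathbb E[G(Y_1)-G(Y_0)]=0$, and $\mathcal G_1^c$ contributes $O(h^2|G|_0)$. Given $Y_0$, the first two moments of $(S_1-Y_0)\mathbf 1_{\mathcal G_1}$ are $-h\nabla f(Y_0)+O(h^2)$ and $2h\,\mathrm{Id}+O(h^2)$. By the symmetry of $\mathcal G_1$, the third and fourth moments are $O(h^2)$. Thus
$$
\mathbb E[G(S_1)-G(Y_0);\mathcal G_1]=h\,\mu_h(\mathcal LG)+O(h^2|G|_4).
$$
On $\mathcal G_1$ we also have $G(S_1)-G(Y_1)=dG(Y_1)[D]+O(\delta|D||G|_2)$. With (4.7), this proves (4.8).

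Suppose in addition that $G$ is supported in $B(1,10r)$. We replace $\mu_h$ by $\mu^*$, discard the annulus $1<|y|\le1+\ell N^{-2}$, and apply Green's formula on the unit disk. This gives
$$
\mu_h(\mathcal LG)=Z^{-1}\int_{|y|=1}\partial_{\mathbf n}G\;e^{-f}+O\big(N^{-2}|G|_2\big)+o\big(r^3N^{-1}|G|_3\big).\tag{4.9}
$$

**Step 2:** We describe the proximal step when $Y_1\in B(1,10r)$. In this case $\partial g(Y_1)=\partial g_N(Y_1)$. Write
$$
D=(D^\perp+iD^\parallel)\frac{Y_1}{|Y_1|},\qquad\theta=\theta(Y_1),\qquad x=\sigma t(Y_1),\qquad s=t(S_1).
$$
Then
$$
D^\perp\in hN^2\,\partial\psi_{u(\theta)}(x),\qquad D^\parallel=\frac{hN}{|Y_1|}\operatorname{sign}(v(Y_1))\,\Psi_\theta(\theta,x).\tag{4.10}
$$
Hence $D^\perp\ge0$ and $|D^\parallel|\le CD^\perp/N$. Moreover, either $D=0$, or both $|Y_1|>1$ and $s>0$.

Put $q=D^\perp/(hN^2)$, so that $x=T^\theta(x+q)$. Since $|D^\parallel|\le Ch^{3/4}$, we have $s=x/\sigma+\sigma q+O(h)$. Here $q\ge0$, and $q=0$ when $x\le0$. It follows that $|x+q-s|=o(1)(1+|s|)$. As $T^\theta$ is nonexpansive,
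$$
|x-T^\theta s|+\big|D^\perp/\sqrt h-(s-T^\theta s)\big|=o(1)(1+|s|)\quad\text{uniformly}.\tag{4.11}
$$

**Step 3:** We show that the normal push is uniformly distributed along the wall. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For real $\varphi\in C_c^\infty(-5,5)$, put
$$
\tilde\varphi(y)=\varphi(v(y))\,\chi\big((1-|y|)/r\big).
$$
On $\mathbb D$, this function is supported in $B(1,10r)$ and satisfies $|\tilde\varphi|_j\le Cr^{-j}$. We claim that for each fixed $k\in\mathbb Z$,
$$
\frac1{rh}\,\mathbb E\big[\tilde\varphi(Y_1)\,e^{ikN\arg Y_1}D^\perp;\mathcal G_1\big]\longrightarrow\rho\,\mathbf 1_{k=0}\int\varphi.\tag{4.12}
$$

By conjugation we may assume $k\ge0$. Take $G=\tilde\varphi\log|y|$ if $k=0$, and $G=\tilde\varphi\,y^{kN}/(kN)$ if $k\ge1$. If $Y_1\in\operatorname{supp}G$ and $D\neq0$, then $1<|Y_1|\le1+\ell N^{-2}$ by Step 2. In both cases, therefore,
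$$
dG(Y_1)[D]=\tilde\varphi(Y_1)\,e^{ikN\arg Y_1}D^\perp+O\big(|D|/(rN)\big).
$$
By (4.7), the error has expectation $o(rh)$.

For $k=0$ we have $|G|_j\le Cr^{1-j}$, and $\partial_{\mathbf n}G=\varphi(v)$ on the unit circle. All errors in (4.8) and (4.9) are $o(r)$. The boundary term is $r(\rho\int\varphi+o(1))$, as required.

For $k\ge1$ we have $|G|_j\le CN^{j-1}$, so the error in (4.8) is $O(hN^3+\delta N)=o(r)$. Since $y^{kN}$ is harmonic, $|\mathcal LG|\le Cr^{-1}|y|^{kN-1}$. Furthermore,
$$
\mu_h\big(|y|>1-N^{-1/2}\big)\le\mu^*\big(|y|>1-2N^{-1/2}\big)+N^{1/2}W_1(\mu_h,\mu^*)\le CN^{-1/2}.
$$
On this set $|y|^{kN-1}$ is bounded, and off it $|y|^{kN-1}\le e^{-c\sqrt N}$. Hence $|\mu_h(\mathcal LG)|\le Cr^{-1}N^{-1/2}=o(r)$. This proves (4.12).

**Step 4:** We rescale the boundary layer and bound its mass. Let $\Xi_k=(v(Y_k),\theta(Y_k),t(S_k))$. On $E=(-3,3)\times\mathbb T\times\mathbb R$, with coordinates $(v,\theta,s)$, define
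$$
\nu_n(\Phi)=\frac1{r\sqrt h}\,\mathbb E[\Phi(\Xi_1);\mathcal G_1].
$$
We claim that for all $b\ge0$ and large $n$,
$$
\nu_n(s\ge-b)\le C_b,\qquad\nu_n(s>\ell+2+b)\le Ce^{-b^2/4}.\tag{4.13}
$$

Let $R_1=1+\ell N^{-2}+\sqrt h$ and $\mathcal E=\{|v(Y_0)|\le4\}$. On $\mathcal E\cap\mathcal G_1\cap\{|S_1|>R_1\}$ we have $|v(Y_1)|\le4.5$, $|Y_1|\ge1-r$ and $\sqrt h\le|D|\le2D^\perp$. Apply (4.12) with $k=0$ and some $\varphi\ge0$ equal to $1$ on $[-4.5,4.5]$. We obtain
$$
\mathbb P(\mathcal E,\ |S_1|>R_1)\le Cr\sqrt h.\tag{4.14}
$$

If $t(Y_0)\ge-b$, then $\mathbb P(|S_1|>R_1\mid Y_0)\ge c_b>0$. Thus $\mu_h(|v|\le4,\ t\ge-b)\le C_b\,r\sqrt h$. On $\mathcal G_1$, the conditions $|v(Y_1)|<3$ and $t(S_1)\ge-b$ place $Y_1$ in $B(1,10r)$, and then $t(Y_1)\ge-b$ by Step 2. Since $Y_1\sim\mu_h$, the first bound in (4.13) follows.

For the second bound, condition on $Y_0$ and on the direction of $\xi_1$. The point $Y_0-h\nabla f(Y_0)=(1-h)Y_0+h/4$ lies in $B(0,R_1)$. Suppose that the ray from it in this direction leaves the disk at distance $a$. Then $|S_1|>R_1$ has conditional probability $e^{-a^2/(4h)}$. The event $|S_1|>R_1+b\sqrt h$ has conditional probability at most
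$$
e^{-(a+b\sqrt h)^2/(4h)}\le e^{-b^2/4}\,e^{-a^2/(4h)}.
$$
On $\mathcal G_1$, the conditions $|v(Y_1)|<3$ and $t(S_1)>0$ imply $\mathcal E$. So (4.14) gives the second bound, uniformly in $b$.

After passing to a subsequence, $\nu_n$ converges vaguely to a Radon measure $\nu$ on $E$. Let $\nu^+$ and $\nu^-$ be its restrictions to $\{s>0\}$ and $\{s\le0\}$. By (4.13), $\nu^+$ is finite.

**Step 5:** We identify $\nu^+$. Let $P$ be the kernel on $E$ that keeps $(v,\theta)$ fixed and sends $s$ to $T^\theta s+\zeta$, where $\zeta$ has density $\gamma$.

Suppose that $\Xi_1$ lies in a fixed compact subset of $E$ and that $\mathcal G_1\cap\mathcal G_2$ holds. By (4.11) and $N\delta\to0$,
$$
\Xi_2=\Big(v(Y_1),\ \theta(Y_1),\ T^{\theta(Y_1)}t(S_1)+\sqrt2\,\big\langle Y_1/|Y_1|,\xi_2\big\rangle\Big)+o(1)\quad\text{uniformly}.
$$
Take $\Phi,\Phi_0\in C_c(E)$ with $\Phi\ge0$ and $0\le\Phi_0\le1$. Stationarity gives
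$$
\nu_n(\Phi)\ge\frac1{r\sqrt h}\,\mathbb E[\Phi_0(\Xi_1)\Phi(\Xi_2);\mathcal G_1\cap\mathcal G_2]=\nu_n(\Phi_0\,P\Phi)+o(1).
$$
Letting $n\to\infty$ and then $\Phi_0\uparrow1$, we get $\nu\ge\nu P$.

Let $P^+$ and $P^-$ denote $P$ followed by restriction to $\{s>0\}$ and $\{s\le0\}$, respectively. From $\nu^-\ge\nu^+P^-+\nu^-P^-$ we obtain, by induction, $\nu^-\ge\sum_{j\ge1}\nu^+(P^-)^j$. Since $T^\theta$ is the identity on $\{s\le0\}$,
$$
\nu^+\ge\sum_{j\ge0}\nu^+(P^-)^jP^+=\nu^+K,
$$
where $K$ keeps $(v,\theta)$ fixed and applies $K^\theta$ to $s$. Both sides have the same finite mass, so they are equal. Iterating and using Theorem A.2 gives $\nu^+=\Lambda(dv,d\theta)\,\omega^\theta(ds)$ for a finite measure $\Lambda$.

Now let $\varphi$ be supported in $(0,3)$ or in $(-3,0)$, where $N\arg y=\pm\theta(y)$. By Step 2 and (4.13), we may pass to the limit in (4.12). For every $k\in\mathbb Z$, this yields
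$$
\int\varphi(v)\,e^{ik\theta}(s-T^\theta s)\,d\nu^+=\rho\,\mathbf 1_{k=0}\int\varphi .
$$
By (4.2), $\bar p^\theta\Lambda=\rho\,dv\,d\theta/(2\pi)$ on $\{v\neq0\}$. Hence
$$
\nu^+=\frac{\rho}{2\pi\,\bar p^\theta}\,dv\,d\theta\,\omega^\theta(ds)\qquad\text{on }\{v\ne0\}.\tag{4.15}
$$

**Step 6:** We reach a contradiction. Choose $\varphi\in C_c^\infty(-3,3)$ equal to $1$ near $0$, and let $G=\tilde\varphi$. Its normal derivative vanishes on the unit circle, so (4.9) gives
$$
N\mu_h(\mathcal LG)\to0.\tag{4.16}
$$

We now compute the same limit from (4.8), whose error is $O(hr^{-4}+\delta r^{-2})=o(1/N)$. Only $D^\parallel$ contributes to $dG(Y_1)[D]$. By (4.10),
$$
N\mu_h(\mathcal LG)=\frac{\sigma}{r\sqrt h}\,\mathbb E\Big[\varphi'(v(Y_1))\operatorname{sign}(v(Y_1))\,\frac{\Psi_\theta(\theta(Y_1),\sigma t(Y_1))}{|Y_1|^2};\ \mathcal G_1\Big]+o(1).
$$
Here $\Psi_\theta(\theta,x)=u'(\theta)\cdot(a_1(x),a_2(x))$. Both the integrand and $\Psi_\theta(\theta,T^\theta s)$ vanish unless $0<s\le C$. Also, $\varphi'\operatorname{sign}$ is continuous and supported away from $0$. Using (4.11), (4.13), (4.15) and (4.5), we obtain
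$$
N\mu_h(\mathcal LG)\to\int\varphi'(v)\operatorname{sign}(v)\,\Psi_\theta(\theta,T^\theta s)\,d\nu^+=\rho\kappa\int\varphi'(v)\operatorname{sign}(v)\,dv=-2\rho\kappa\ne0 .
$$
This contradicts (4.16). ∎

**Remark 4.5.** The boundary layer has mass only of order $h^{1/2}$. The error of order $h^{1/4}$ is detected by the smooth observable $\mathcal LG$, and it reflects a redistribution of mass in the interior of the domain.

### 4.4 Sharpness of the bias and complexity bounds

**Theorem 4.6.** (The exponent $1/4$ is sharp) Let $d=2$ and $f(y)=|y|^2/2$. There are absolute constants $c,h_0>0$ such that:

1. for every $h\le h_0$, there is a potential $g$ with $W_1(\mu_h,\mu^*)\ge c\,h^{1/4}$;
2. there is a single potential $g$ with
$$
W_1(\mu_h,\mu^*)\ge\frac{c\,h^{1/4}}{\log^{12}(e/h)}\qquad\text{for all }h\in(0,1].
$$

These potentials are nonnegative, satisfy (A2), vanish on $\overline B(0,\frac34)$, and have domain contained in $\overline B(0,2)$. The same bounds, with a smaller $c$, hold in total variation.

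*Proof.* For (1), take $r=\eta$ and the least even $N$ with $N^2\sqrt h\ge1$. Put $g=g_N(\cdot+\frac14)$. For small $h$, Proposition 4.4 applies after a translation and gives $W_1(\mu_h,\mu^*)\ge\eta^4/N\ge ch^{1/4}$.

For (2), fix $b>1$ with $b^2<1+\eta$. Put $N_j=2\lceil b^j\rceil$, $e_j=e^{i/j}$, $r_j=1/(640j^4)$, and
$$
g(y)=\sup_{j\ge1}\ g_{N_j}\big(\bar e_jy+\tfrac14\big).
$$
This function is lower semicontinuous and convex. It vanishes on $\overline B(0,\frac34)$, and it is at most $M$ on its domain, which lies in $\overline B(0,2)$.

The $k$-th term vanishes on $\overline B(-e_k/4,1)$. For $k\ne j$, the angle $\Delta=|1/j-1/k|$ lies in $[1/(2j^2),1]$. Since $|\frac34e_j+\frac14e_k|^2=1-\frac38(1-\cos\Delta)$,
$$
1-\big|\tfrac34e_j+\tfrac14e_k\big|\ge\tfrac3{16}(1-\cos\Delta)\ge\frac{\Delta^2}{16}\ge10r_j .
$$
So $g$ equals its $j$-th term on $B(\frac34e_j,10r_j)$. In the coordinate $\bar e_jy+\frac14$, conditions (1) and (2) of Proposition 4.4 thus hold with $(N,r)=(N_j,r_j)$.

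Given $h$, let $j$ be the least index with $N_j^2\sqrt h\ge1$. For $h$ below some $h_1>0$, we have $N_j^2\sqrt h\le1+\eta$, $r_j\le\eta$, $N_j\ge r_j^{-5}$ and $j\le C\log(1/h)$. Proposition 4.4 gives $W_1(\mu_h,\mu^*)\ge\eta r_j^3/N_j$, which is the required bound.

For $h\in[h_1,1]$ it suffices to bound the bias below by a constant. Fix $j$ with $\ell N_j^{-2}<r_j$ and work in its coordinate. Consider the arc
$$
\mathcal C=\{|y|=1+\ell N_j^{-2},\ |\arg y|\le r_j\}.
$$
On $\mathcal C$ we have $\partial g(y)=\{a\,y/|y|:\ a\ge3x_0N_j^2\}$. Hence the proximal step maps every $S$ with $|\arg S|\le r_j$ and $|S|\ge2+3x_0N_j^2$ into $\mathcal C$. It follows that $\mu_h(\mathcal C)\ge c$, uniformly in $h\in[h_1,1]$. Since $\mu^*(\mathcal C)=0$, testing against $(a-\operatorname{dist}(\cdot,\mathcal C))_+$ for a small fixed $a>0$ gives the constant lower bound.

The total variation bounds follow because both measures live on a set of diameter at most $4$. ∎

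**Corollary 4.7.** (Sharp dependence on dimension and accuracy) Let $d\ge2$ and $f(y)=|y|^2/2$. Let $\mathscr C_d$ be the class of all $g$ satisfying (A2), and (A3) with $R=3/4$. There are absolute constants $c,C,\varepsilon_1>0$ such that
$$
c\sqrt d\,h^{1/4}\le\sup_{g\in\mathscr C_d}W_2(\mu_h,\mu^*)\le C\sqrt d\,h^{1/4}\qquad\text{for }h\le\min\{h_0,d^{-2}\},
$$
and
$$
\frac{c\,d^2}{\varepsilon^4\log^{48}(d/\varepsilon)}\le\sup_{g\in\mathscr C_d}\tau(\varepsilon)\le\frac{C\,d^2}{\varepsilon^4}\log\frac d\varepsilon\qquad\text{for }\varepsilon\le\varepsilon_1 .
$$
In each dimension, the last lower bound holds for one $g$ independent of $\varepsilon$.

*Proof.* The upper bounds are Theorem 3.2 and Corollary 3.3.

For the lower bounds, let $g$ be the sum of $\lfloor d/2\rfloor$ copies of a potential from Theorem 4.6, acting on disjoint pairs of coordinates. Then $g\in\mathscr C_d$, and both $\mu_h$ and $\mu^*$ are product measures. Every coupling of them induces a coupling on each pair. So $W_2^2(\mu_h,\mu^*)$ is at least $\lfloor d/2\rfloor$ times the squared planar bias. With Theorem 4.6(1), this proves the first lower bound.

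Now use the potential of Theorem 4.6(2). Suppose that $W_2(\mu^j,\mu^*)\le\varepsilon\le1$ for all $j\ge k$. Letting $j\to\infty$ gives $c\sqrt d\,h^{1/4}\log^{-12}(e/h)\le\varepsilon$. Treating the cases $h\le\varepsilon^4d^{-2}$ and $h>\varepsilon^4d^{-2}$ separately, we find
$$
h\le C\varepsilon^4d^{-2}\log^{48}(d/\varepsilon).
$$

Since $Y_0=0$ and the proximal map is nonexpansive and fixes $0$, we have $\mathbb E|Y_k|^2\le2dhk$. Also $\mu^*(|y|^2)\ge c_1d$ for an absolute $c_1>0$. Hence
$$
\varepsilon\ge W_2(\mu^k,\mu^*)\ge\sqrt{c_1d}-\sqrt{2dhk}.
$$
For $\varepsilon\le\varepsilon_1:=\min\{1,\sqrt{c_1}/2\}$, this forces $k\ge c_1/(8h)$, and the bound on $h$ finishes the proof. ∎

**Remark 4.8.** The obstruction is already present on a finite time horizon. In Theorem 4.6, start from $Y_0\sim\mu^*$ and take $k=\lceil1/h\rceil$. Contraction gives $W_1(\mu^k,\mu^*)\ge(1-e^{-1})W_1(\mu_h,\mu^*)$. So no coupling of (2.1) with a process stationary for $\mu^*$ can converge with an order larger than $1/4$, although the noise is additive and isotropic.

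## 5. Conclusion

For general convex potentials, the forward-backward Langevin algorithm has worst-case bias $d^{1/2}h^{1/4}$ and, up to logarithms, worst-case complexity $d^2\varepsilon^{-4}$. The regularity assumptions behind the known $\varepsilon^{-2}$ guarantees therefore cannot be dropped, even in the plane. Our lower bounds concern constant step sizes. They use walls with a graded profile, and we make no claim of sharpness for pure indicator functions. The powers of the logarithm have not been optimized.

## Appendix. Background results

For a probability measure $\nu$ with density $q$, let $\operatorname{Ent}(\nu)=\int q\log q$.

**Theorem A.1.** (Entropy inequality for a Gaussian step [5, Lemma 5]) Let $\lambda,\mu$ be probability measures on $\mathbb R^d$ with finite second moments and $\operatorname{Ent}(\mu)<\infty$. Let $\nu=\lambda*\mathcal N(0,2h\,\mathrm{Id})$. Then
$$
W_2^2(\nu,\mu)\le W_2^2(\lambda,\mu)+2h\,[\operatorname{Ent}(\mu)-\operatorname{Ent}(\nu)].
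$$

**Theorem A.2.** (Doeblin's theorem [18, Ch. 16]) Suppose that a Markov kernel satisfies $K(s,\cdot)\ge c\beta$ for all $s$, where $c>0$ and $\beta$ is a probability measure. Then $\|\lambda K\|\le(1-c)\|\lambda\|$ for every finite signed measure $\lambda$ of mass zero. Moreover, $K$ has a unique invariant probability $\omega$, and $\sup_s\|K^n(s,\cdot)-\omega\|\le2(1-c)^n$.

**Theorem A.3.** (Gaussian concentration [20, Thm. 5.5]) If $\zeta$ is a standard Gaussian vector and $F$ is $1$-Lipschitz, then $\log\mathbb Ee^{aF(\zeta)}\le a\,\mathbb EF(\zeta)+a^2/2$ for all $a\in\mathbb R$.
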